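# Inverse Contextual Bandits without a Noise Condition: The Exact Price of Imitating a No-Regret Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Inverse Contextual Bandit problem, an observer sees a learner's contexts and actions, but no rewards, and must output a linear policy. For $N$ rounds with $K$ arms in dimension $d$, Kong, Zhang and Shen obtain predictive regret $\tilde O(\sqrt{d\log K/N})$ under a Massart condition on the learner's mistakes. We determine what can be guaranteed from low regret alone. The best high-probability ratio between the observer's predictive regret and the learner's average regret is exactly $\min\{K,d+1\}$. For a mixture of $m$ linear policies it is exactly $1/(1-(1-1/K)^m)$ once $d\ge m(K-1)$. For continuous contexts it is $2$ with one policy and $1$ with two. We also find the minimax predictive regret up to absolute constants. It can be $\tilde\Theta(d^{3/2}/\sqrt N)$ for learners with regret $\tilde O(\sqrt{dN})$. Finally, minimizing the 0–1 imitation loss can give constant predictive regret on a log of LinUCB, while its softmax surrogate attains the optimal ratio whenever $K\le d+1$.

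## 1 Introduction

A deployed bandit algorithm leaves a log of the options it had and the choices it made. Its rewards are often missing from this log. Kong, Zhang and Shen [1] ask whether an observer can still extract one linear policy that performs as well as the learner. Their observer discards a prefix of the log and minimizes the 0–1 imitation loss on the rest. They bound its predictive regret by $\tilde O(\sqrt{d\log K/N})$ with high probability.

Their proof uses a Massart condition: after the prefix, the learner is correct with probability above $1/2$ in every context. They argue that no-regret learners satisfy it. But regret is an average over contexts, weighted by the cost of each mistake, so a learner can be consistently wrong where mistakes are cheap. We ask how closely an observer can match a learner when only the regret is known to be small.

There are two difficulties. First, the observer cannot tell cheap mistakes from expensive ones, and it has no rewards with which to compare candidate policies. Second, one parameter must serve every context. With a single context, the most played arm loses at most a factor $K$. With many contexts, the most played arms need not form a linear policy, and a context may never repeat.

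We show that a softmax fit recovers the factor $K$ across all contexts at once. The fit matches the learner's average feature vector, and so matches its regret under every linear reward. It also puts probability at least $1/K$ on its own greedy policy. Removing that policy and fitting the remainder gives a geometrically improving mixture, which no observer can beat in high dimension.

Our contributions are the following:

- **Exact ratios.** We determine the best high-probability ratio of the observer's predictive regret to the learner's average regret when the observer may mix $m$ linear policies (Theorems 1–3). In the range that the table leaves open, we determine it within a factor $e/(e-1)$.

| Setting | Optimal ratio |
|---|---|
| $m=1$ | $\min\{K,d+1\}$ |
| $d\ge m(K-1)$ | $1/(1-(1-1/K)^m)$ |
| $K\ge d+1$ or $m\ge d+1$ | $\max\{1,(d+1)/m\}$ |
| Continuous contexts, any $d$ and $K$ | $\max\{1,2/m\}$ |

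- **The minimax rate.** For learner regret of order $B$, minimum gap $\Delta$ and failure probability $\delta$, the minimax predictive regret of one policy is of order
$$\min\Big\{1,\ \min\{K,\ d+1,\ 1/\Delta,\ 1/\delta\}\cdot B/N\Big\}$$
(Theorem 4). The learner in the lower bound has regret $O(B)$ on every instance.

- **A failure of 0–1 imitation.** With $d=K=2$, LinUCB can have regret at most $\sqrt N/4$ while the observer of [1] has predictive regret at least $1/5$ on every sufficiently long suffix (Proposition 1).

## 2 Related Work

The closest results concern demonstrators that learn, linear optimization with an unknown objective, and the decomposition of a point into vertices of a polytope.

**Inverse bandits.** Hüyük et al. [2] and Xu et al. [3] model the evolution of a contextual learner. Guo et al. [4] estimate arm means from the exploration of a known algorithm. Abdel Sadek et al. [5] assume only low regret, as we do. They work with finitely many states and evaluate a sequence of predictions. Our setting and performance measure are those of [1].

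**Imitation learning and inverse optimization.** Feature matching is due to Abbeel and Ng [6], who also use Carathéodory's theorem to reduce a mixture to $d+1$ policies. Our $(d+1)/m$ upper bound follows directly from their observation. That a maximum-entropy fit matches features is standard [7].

For optimal demonstrations, Fatemi et al. [8] give high-probability generalization bounds of order $d/N$. For demonstrations with total regret $R$, Sakaue et al. [9] give an online method with excess regret $O(d\log N+\sqrt{Rd\log N})$; see [10] for later small-loss bounds. Online guarantees of this kind yield ratio one for a mixture of all $N$ iterates, or in expectation for a random iterate. To our knowledge, the optimal high-probability ratio for one policy, or for a prescribed number of policies, was not known.

**Vertex decompositions and scheduling.** Artstein-Avidan, Falah and Slomka [11] study polytopes satisfying $P=\lambda V(P)+(1-\lambda)P$, where $V(P)$ is the vertex set. They prove that sums of segments satisfy this with $\lambda=1/2$, and they iterate the identity into a geometric series. This is the geometry behind our case $K=2$. We construct approximate decompositions of this kind for general $K$ by convex optimization.

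The constant $1/(1-(1-1/K)^m)$ also occurs in speed-robust scheduling [12, 13]. Our Lemma 5 uses the extremal configurations from that work.

## 3 Preliminary

### 3.1 Linear Contextual Bandits

Fix $d\ge1$ and $K\ge2$. A context $X=(x_a)_{a\in\mathcal A}$ consists of a nonempty arm set $\mathcal A\subseteq[K]$ and features in the unit ball of $\mathbb R^d$. An *instance* is a context distribution $\mathcal D$ together with a parameter $\theta^*$, where $\|\theta^*\|\le1$.

The contexts $X_1,\dots,X_N$ are i.i.d. from $\mathcal D$. Arm $a$ pays $\langle x_{t,a},\theta^*\rangle+\xi_t$ in round $t$. The noise is i.i.d., centered, 1-sub-Gaussian and independent of the contexts. Its law is fixed throughout. Write
$$C(X)=\operatorname{conv}\{x_a\},\qquad h_X(\theta)=\max_a\langle x_a,\theta\rangle,\qquad \Delta_X(a)=h_X(\theta^*)-\langle x_a,\theta^*\rangle\in[0,2].$$
The linear policy $\pi_\theta$ chooses an arm maximizing $\langle x_a,\theta\rangle$, with ties going to the lowest index. The feature of that arm is denoted $x_\theta(X)$.

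**Definition 1.** An instance *has gap* $\Delta\ge0$ if, almost surely, all arms but one satisfy $\Delta_X(a)\ge\Delta$. It is *tie-free* if, for every fixed $u\ne0$, the scores $\langle x_a,u\rangle$ are almost surely distinct.

Every instance has gap $0$. Contexts with a joint density are tie-free.

### 3.2 Inverse Contextual Bandits

**The Learner.** The learner chooses $\hat a_t$ using $X_t$ and all earlier contexts, actions and rewards. Its regret is $R_N=\sum_{t\le N}\Delta_{X_t}(\hat a_t)$.

**The Observer.** An *$m$-observer* is a possibly randomized map from the log $(X_t,\hat a_t)_{t\le N}$ to parameters $\theta_1,\dots,\theta_m$ and a probability vector $w$. Its policy $\tilde\pi$ follows $\pi_{\theta_j}$ with probability $w_j$. Its predictive regret is
$$\rho(\tilde\pi)=\sum_j w_j\,\rho(\pi_{\theta_j}),\qquad \rho(\pi_\theta)=\mathbb E_{X\sim\mathcal D}\,\Delta_X(\pi_\theta(X)).$$
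The problem studied in [1] is the case $m=1$.

**Definition 2 (Imitation Ratio).** The ratio $\kappa(d,K,m)$ is the infimum of all $c\ge0$ with the following property. For every $\delta\in(0,1)$, there are $m$-observers, one for each horizon, and a sequence $\omega_N=o(N^{-1/2})$ such that
$$\Pr\big[\rho(\tilde\pi)\le c\,R_N/N+\omega_N\big]\ge1-\delta$$
for every instance and every learner. The ratio $\kappa^\circ(d,K,m)$ is defined in the same way over tie-free instances.

The remainder $\omega_N$ is negligible at the usual regret scale $\sqrt N$. Our upper bounds achieve $\omega_N=O(\log N/N)$.

## 4 Residual Softmax Imitation

Fix a burn-in length $T\in\{0,\dots,N-1\}$ and put $L=N-T$. Averages over $t$ run over the suffix $T<t\le N$. The choice $T=0$ suffices for every optimality result below.

### 4.1 Learner's Algorithm

Our upper bounds put no condition on the learner. We first show why this matters even for LinUCB.

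Let $V_t=I+\sum_{s<t}x_{s,\hat a_s}x_{s,\hat a_s}^\top$, and let $\hat\theta_t$ be the corresponding ridge estimate. LinUCB maximizes $\langle x,\hat\theta_t\rangle+\beta\|x\|_{V_t^{-1}}$. For $d=2$, Theorem 2 of [14] gives, with probability at least $1-1/N$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_0:=1+\sqrt{2\log(N(N+1))}\qquad\text{for all }t\le N.\tag{1}$$
The observer of [1] minimizes $\sum_t\mathbf 1[\pi_\theta(X_t)\ne\hat a_t]$ over the suffix.

**Proposition 1 (Failure of 0–1 Imitation).** *Let $d=K=2$, and let the learner be LinUCB with $\beta\ge\beta_0+1$. For each $N$ there is an instance with unique optimal arms such that, for every $L_0\ge1$, the following hold with probability at least $1-1/N-102e^{-L_0/50}$:*

1. *The learner has $R_N\le\sqrt N/4$.*
2. *On every suffix of length at least $L_0$, every minimizer of the 0–1 loss has predictive regret at least $1/5$.*

*Proof.* Put $\theta^*=(1,0)$ and $g=1/(4\sqrt N)$. Arm 1 has feature $0$. Arm 2 has feature
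$$z_0=(1,0),\qquad z_+=(-g,\tfrac12),\qquad\text{or}\qquad z_-=(-g,-\tfrac12),$$
with probabilities $1/5$, $2/5$ and $2/5$.

Suppose (1) holds. Since $V_t\preceq NI$, the index of arm 2 is at least
$$\langle z,\theta^*\rangle+\|z\|_{V_t^{-1}}\ge-g+\frac1{2\sqrt N}>0.$$
The index of arm 1 is zero. Hence LinUCB always plays arm 2, and $R_N\le gN$.

Let $n_0,n_+,n_-$ count the three contexts in a suffix of length $L$. By Hoeffding's inequality, $n_0<\min\{n_+,n_-\}$ except with probability $2e^{-L/50}$. Summing over $L\ge L_0$ gives at most $102e^{-L_0/50}$.

The parameter $(-1,0)$ has loss $n_0$. Every minimizer $\theta$ must therefore choose arm 2 at both $z_+$ and $z_-$. This gives $0<\langle z_++z_-,\theta\rangle=-2g\langle z_0,\theta\rangle$. So $\pi_\theta$ chooses arm 1 at $z_0$, where it loses $1$. ∎

At $z_\pm$, LinUCB is wrong with probability at least $1-1/N$ in every round. Thus no burn-in within the horizon restores the Massart condition.

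### 4.2 Observer's Algorithm

Give each context a reference probability measure $\nu_X$, and choose an integer $k\ge2$, in one of two ways:

- **Arm version.** The measure $\nu_X$ is uniform over the arms' features, and $k=K$.
- **Hull version.** The measure $\nu_X$ is uniform on $C(X)$ within its affine hull, and $k-1$ bounds $\dim C(X)$ for all contexts. One may always take $k=\min\{K,d+1\}$.

Define
$$A_X(\theta)=\log\int e^{\langle x,\theta\rangle}\,d\nu_X(x),\qquad f_X(\theta)=\nabla A_X(\theta).$$
Thus $f_X(\theta)$ is the mean of the distribution proportional to $e^{\langle x,\theta\rangle}d\nu_X$. The average features of the learner, this soft policy and the greedy policy are
$$\hat\mu=\frac1L\sum_t x_{t,\hat a_t},\qquad F(\theta)=\frac1L\sum_t f_{X_t}(\theta),\qquad v(\theta)=\frac1L\sum_t x_\theta(X_t).$$

> **Algorithm 1: Residual Softmax Imitation**
>
> **Input:** The suffix of the log and the number of policies $m$.
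>
> Set $q=1-1/k$, $\gamma=k^{-3}L^{-2}$ and $\mu_1=\hat\mu$.
>
> For $j=1,\dots,m$, compute
> $$\theta_j=\arg\min_\theta\Big\{\frac1L\sum_tA_{X_t}(\theta)-\langle\mu_j,\theta\rangle+\frac\gamma2\|\theta\|^2\Big\},\qquad \mu_{j+1}=\frac{kF(\theta_j)-v(\theta_j)}{k-1}.$$
>
> **Output:** The policies $\pi_{\theta_j}$ with weights $w_j=q^{j-1}/(k(1-q^m))$.

Each objective is strongly convex. For $m=1$, the arm version is ridge-regularized softmax regression. The experiments of [1] use this estimator, with a different ridge parameter, as a surrogate for the 0–1 loss.

We also use two observers based on the polytope of attainable average features,
$$P=\frac1L\sum_t C(X_t).$$
The *vertex observer* writes $\hat\mu\in P$ as a convex combination of at most $d+1$ vertices $z_j$. It chooses $\theta_j$ so that $z_j$ is the unique maximizer of $\langle\cdot,\theta_j\rangle$ on $P$.

The *chord observer* intersects $P$ with any line through $\hat\mu$ and writes $\hat\mu$ as a convex combination of the endpoints $z_1,z_2$. These are boundary points, so each $z_j$ maximizes $\langle\cdot,\theta_j\rangle$ on $P$ for some $\theta_j\ne0$.

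Both observers keep at most $m$ terms of largest weight, renormalize, and output the corresponding $\pi_{\theta_j}$.

## 5 Provable Guarantees for the Observer

We first compare the observer with the learner on the logged contexts, and then pass to fresh contexts. Define
$$G(z)=\frac1L\sum_t h_{X_t}(\theta^*)-\langle z,\theta^*\rangle.$$
This function is affine, 1-Lipschitz and nonnegative on $P$. The learner's average regret on the suffix is $\bar R:=G(\hat\mu)$. The average regret of $\pi_\theta$ on the same contexts is $G(v(\theta))$.

**From a soft policy to its greedy policy.** The following lemma lets us remove the greedy policy from a soft fit while keeping the remainder attainable. In the hull version, part (i) extends the classical Minkowski–Radon centroid inequality, and part (ii) goes back to Kalai and Vempala [15].

**Lemma 1.** *In both versions, for every $X$ and $\theta$:*

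*(i) $f_X(\theta)\in\frac1k\,x_\theta(X)+(1-\frac1k)\,C(X)$;*

*(ii) $h_X(\theta)-\langle f_X(\theta),\theta\rangle\le k$.*

*Proof.* In the arm version, the greedy arm has the largest softmax probability, which is at least $1/K$. This proves (i). Put $b_a=h_X(\theta)-\langle x_a,\theta\rangle\ge0$. Arm $a$ has probability at most $e^{-b_a}$, so the left side of (ii) is at most $\sum_ab_ae^{-b_a}\le K$.

In the hull version, let $n=\dim C(X)\le k-1$. The case $n=0$ is immediate. Otherwise use polar coordinates in the affine hull, centered at $x^\circ=x_\theta(X)$. Write a random point of the tilted distribution as
$$x=x^\circ+\tau(y-x^\circ),\qquad\tau\in[0,1],$$
where $y$ is the last point of $C(X)$ on the ray from $x^\circ$ through $x$. Given $y$, the density of $\tau$ is proportional to
$$\tau^{n-1}e^{-b\tau},\qquad b=\langle x^\circ-y,\theta\rangle\ge0.$$

The mean of this density is $n/(n+1)$ at $b=0$, and its derivative in $b$ is $-\operatorname{Var}(\tau)$. Hence $\mathbb E[\tau\mid y]\le1-1/k$. It follows that $\mathbb E[x\mid y]$ lies in the compact convex set $x^\circ+(1-1/k)(C(X)-x^\circ)$. Averaging over $y$ proves (i).

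Integration by parts gives
$$\int_0^1b\tau^ne^{-b\tau}\,d\tau=n\int_0^1\tau^{n-1}e^{-b\tau}\,d\tau-e^{-b}.$$
Thus $\mathbb E[b\tau\mid y]\le n$. Since $b\tau=h_X(\theta)-\langle x,\theta\rangle$, this proves (ii). ∎

**Regret on the logged contexts.** The next bounds hold for all $\theta^*$ simultaneously, however the actions were chosen.

**Lemma 2.** *The inequality*
$$\sum_jw_j\,G(v(\theta_j))\le c\,\bar R+\frac{2d}L$$
*holds in each of the following cases:*

*(a) for Algorithm 1, with $c=1/(1-(1-1/k)^m)$;*

*(b) for the vertex observer, with $c=\max\{1,(d+1)/m\}$;*

*(c) almost surely for the chord observer on a tie-free instance, with $c=\max\{1,2/m\}$.*

*Proof.* (a) By construction,
$$F(\theta_j)=\tfrac1k\,v(\theta_j)+q\,\mu_{j+1}.$$
Averaging Lemma 1(i) over the suffix shows that $\mu_{j+1}\in P$. Also $\mu_1\in P$.

The optimality condition for $\theta_j$ is $\mu_j-F(\theta_j)=\gamma\theta_j$. Since $\mu_j\in P$, Lemma 1(ii) gives
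$$\|\mu_j-F(\theta_j)\|^2=\gamma\langle\mu_j-F(\theta_j),\theta_j\rangle\le\gamma k=\frac1{k^2L^2}.$$
Therefore
$$G(\mu_j)\ge\frac1k\,G(v(\theta_j))+q\,G(\mu_{j+1})-\frac1{kL}.$$
Multiply by $q^{j-1}$ and sum over $j\le m$. The sum telescopes, and $G(\mu_{m+1})\ge0$, so
$$\sum_{j=1}^m\frac{q^{j-1}}k\,G(v(\theta_j))\le\bar R+\frac{1-q^m}L.$$
Dividing by $1-q^m$ proves (a).

(b) Suppose $\hat\mu=\sum_{j\le n}\alpha_jz_j$ is a convex combination of points of $P$. Its $m$ heaviest terms have total weight at least $\min\{1,m/n\}$. Since $G\ge0$ on $P$, the renormalized weights satisfy
$$\sum_jw_j\,G(z_j)\le\max\{1,n/m\}\,\bar R.\tag{2}$$
The point $v(\theta_j)$ maximizes $\langle\cdot,\theta_j\rangle$ on $P$. For the vertex observer it therefore equals $z_j$. Apply (2) with $n=d+1$.

(c) Choose $d$ distinct rounds and a pair of distinct available arms in each. The $d$ feature differences are almost surely linearly independent. Indeed, the earlier differences lie in some hyperplane through the origin, and the next one avoids that hyperplane with probability one. There are finitely many such choices. Hence, almost surely, every $\theta\ne0$ has tied scores in at most $d-1$ rounds.

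Write $z_j=\frac1L\sum_ty_t$ with $y_t\in C(X_t)$. Since $z_j$ maximizes $\langle\cdot,\theta_j\rangle$ on $P$, each $y_t$ maximizes it on $C(X_t)$. So $y_t=x_{\theta_j}(X_t)$ in every round without a tie, and $\|z_j-v(\theta_j)\|\le2(d-1)/L$. Apply (2) with $n=2$. ∎

**Generalization and regret bound.** The regret of a fixed policy depends on the contexts but not on the learner's actions. An i.i.d. concentration bound therefore suffices, even for an adaptive learner. Put
$$\Lambda=d\log(2LK^2)+\log\frac{4(2L+1)}\delta.$$

**Lemma 3.** *With probability at least $1-\delta$, for all $\theta\in\mathbb R^d$ and $\epsilon\in(0,1]$,*
$$\rho(\pi_\theta)\le(1+\epsilon)\,G(v(\theta))+\frac{8\Lambda}{\epsilon L}.$$

The proof is in Appendix A.

**Theorem 1 (Predictive Regret for Any Learner).** *In each case of Lemma 2, for every learner, with probability at least $1-\delta$ and for all $\epsilon\in(0,1]$,*
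$$\rho(\tilde\pi)\le(1+\epsilon)\,c\,\bar R+\frac{10\Lambda}{\epsilon L}.$$

*Proof.* Average Lemma 3 with the weights $w_j$ and apply Lemma 2. The extra term $2d(1+\epsilon)/L$ is at most $2\Lambda/(\epsilon L)$, because $\Lambda\ge2d$. ∎

On the instance of Proposition 1, softmax regression on the whole log thus has predictive regret $O(N^{-1/2})$ with probability at least $1-2/N$. More generally, $m=\lceil k\log(2/\epsilon)\rceil$ policies give $c\le1+\epsilon$, however large $d$ is.

**Remark 1.** The arm version can lose the full factor $K$ even when $d=1$. Take $\theta^*=1$, one arm at $-1$ and $K-1$ arms at $+1$. If the bad arm is played with frequency $p>1/K$, the fitted parameter is negative and the ratio is $1/p$. The hull version has ratio at most $2$ here.

## 6 Lower Bounds for Every Observer

Our lower bounds use logs whose distribution does not depend on $\theta^*$. We first show that a learner with a worst-case regret guarantee can produce such logs.

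**Hiding the parameter while keeping regret low.** Call a learner *$(B,\alpha)$-reliable* if $\Pr(R_N>B)\le\alpha$ on every instance. We use two published examples with $\alpha=1/N$. The optimistic algorithm of [14] has $B=O(d\sqrt N\log N)$. For bounded noise, SupLinUCB [16] has $B=O(\sqrt{dN\log^3(KN)})$. The latter result is stated for rewards in $[0,1]$, to which bounded rewards reduce by rescaling and adding a constant feature.

A *schedule* lists $J$ distinct contexts with at least two arms each. For each context it specifies a cycle of $Q$ slots, filled with arms so that every arm appears. Following the schedule means playing the next slot whenever that context arrives, and playing the only arm in any one-armed context.

**Lemma 4.** *Fix a schedule. Suppose that a $(B,1/N)$-reliable learner exists and that $B\ge\sqrt{8JQN\log(2N^2)}$. Then there is a $(5B,2/N)$-reliable learner with the following property.*

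*On any instance whose contexts are listed or one-armed, outside an event of probability at most $1/N$, it follows the schedule for all $N$ rounds whenever the schedule's completed cycles have total regret at most $B$.*

*Proof.* The learner starts by following the schedule. Let $j_i$ be the number of completed cycles in context $i$, and let $S_{iu}$ be the total reward of slot $u$ in those cycles. After each completed cycle it computes
$$\hat H=\sum_{i=1}^J\Big(Q\max_uS_{iu}-\sum_uS_{iu}\Big).$$
If $\hat H>2B$, it switches permanently to a fresh copy of the given learner. If an unlisted context with at least two arms arrives, it plays any arm and then switches.

Replacing each reward in $\hat H$ by its mean gives the true regret $H$ of the completed cycles. Condition on the contexts. They determine the rounds assigned to each slot, and there are at most $N$ partial slot sums in total. By a sub-Gaussian union bound, with probability at least $1-1/N$, every $S_{iu}$ is always within $\sqrt{2j_i\log(2N^2)}$ of its mean. Since $\sum_iQj_i\le N$, Cauchy–Schwarz then gives
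$$|\hat H-H|\le2Q\sum_i\sqrt{2j_i\log(2N^2)}\le\sqrt{8JQN\log(2N^2)}\le B.$$
In particular, the test $\hat H>2B$ is never triggered while $H\le B$.

It remains to bound the regret on an arbitrary instance. The cycles completed by the last check with $\hat H\le2B$ cost at most $3B$. At most $\min\{JQ,N\}$ other rounds with a choice of arms occur up to the switch, or up to time $N$ if there is none. They cost at most $2\sqrt{JQN}\le B$. The rounds after the switch use fresh contexts and noise, and cost at most $B$ except with probability $1/N$. ∎

**The exact ratio.** Suppose the learner plays arm $a$ of context $i$ with frequency $p_{ia}$. Let $W_{ia}$ be the probability that the observer's mixture plays this arm. Since the observer does not know which arm is bad, it must keep every ratio $W_{ia}/p_{ia}$ small. The frequencies in the next lemma are the machine speeds of [12, 13].

**Lemma 5.** *Let $q=1-1/K$. For $i\in[m]$, put*
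$$p_{i1}=1-q^i,\qquad p_{ia}=q^{i-1}/K\quad(2\le a\le K).$$
*Every mixture of $m$ deterministic policies has $\max_{i,a}W_{ia}/p_{ia}\ge1/(1-q^m)$.*

*Proof.* Call the maximum $c$, and order the weights as $w_1\ge\dots\ge w_m$. We show by induction on $i\ge0$ that
$$w_1+\dots+w_i\le c(1-q^i).$$
The case $i=0$ is trivial. If $w_i\le cq^{i-1}/K$, add this inequality to the bound for $i-1$. Otherwise each of the first $i$ policies is too heavy to choose an arm $a\ge2$ in context $i$. They all choose arm 1, so their total weight is at most $cp_{i1}=c(1-q^i)$. Taking $i=m$ proves the lemma. ∎

For features we use the simplex $s_a=e_a-\frac1n\mathbf 1\in\mathbb R^n$, $a\in[n]$. These vectors lie in the unit ball, span $n-1$ dimensions, and satisfy
$$\langle s_a,s_b\rangle=\mathbf 1[a=b]-1/n.\tag{3}$$

**Theorem 2 (Imitation Ratio).** *For all $d,m\ge1$ and $K\ge2$,*
$$\max\Big\{1,\frac{\min\{K,d+1\}}m\Big\}\le\kappa(d,K,m)\le\min\bigg\{\frac1{1-(1-1/K)^m},\ \max\Big\{1,\frac{d+1}m\Big\}\bigg\}.$$
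*The upper bound is an equality if $m=1$, or $K=2$, or $K\ge d+1$, or $m\ge d+1$, or $d\ge m(K-1)$. The two sides always differ by a factor of at most $e/(e-1)$.*

*The lower bounds remain valid for learners that are $(C_{d,K,m}\sqrt N\log N,\,2/N)$-reliable, and for mixtures of arbitrary deterministic policies.*

*Proof.* The upper bound follows from Theorem 1 with $T=0$ and arbitrarily small fixed $\epsilon$.

For the lower bounds we use two families of $J$ contexts with $n$ arms each. In both, every mixture satisfies $\max_{i,a}W_{ia}/p_{ia}\ge c_0$.

- Take $J=1$, $n=\min\{K,d+1\}$ and $p_{1a}=1/n$. A mixture uses at most $\min\{m,n\}$ arms, so we may take $c_0=\max\{1,n/m\}$.
- If $d\ge m(K-1)$, take $J=m$, $n=K$ and the frequencies of Lemma 5. Then $c_0=1/(1-(1-1/K)^m)$.

In both cases $J(n-1)\le d$. Let the contexts be equally likely, and let their features $x_{ia}$ be copies of the simplex in orthogonal subspaces. The frequencies are positive rationals, so they are realized by a schedule whose cycle length does not depend on $N$. Apply Lemma 4 with $B$ a sufficiently large multiple of $\sqrt N\log N$.

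Consider the parameters $\theta^{ia}=-x_{ia}/\sqrt N$. By (3), under $\theta^{ia}$ arm $a$ of context $i$ has regret $N^{-1/2}$, and every other choice has regret zero. The schedule has total regret at most $\sqrt N\le B$. So the actual log equals the scheduled log with probability at least $1-1/N$.

The law of the scheduled log does not depend on the parameter. When the observer is run on it, some pair $(i,a)$ satisfies
$$\Pr[W_{ia}\ge c_0p_{ia}]\ge\frac1{Jn}.$$
For each of the finitely many pairs, under $\theta^{ia}$ we have
$$\sqrt N\,\rho(\tilde\pi)=\frac{W_{ia}}J,\qquad\sqrt N\cdot\frac{R_N}N\longrightarrow\frac{p_{ia}}J\quad\text{in probability}.$$
For any $c<c_0$, the inequality in Definition 2 thus fails on some instance with probability at least $1/(Jn)-o(1)$. Choosing $\delta<1/(Jn)$ gives $\kappa\ge c_0$.

The equality cases follow. For $K=2$, note that either $d\ge m(K-1)$ or $m\ge d+1$. Finally, the two sides agree when $K\ge d+1$, and otherwise we use
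$$1-(1-1/K)^m\ge1-e^{-m/K}\ge(1-1/e)\min\{1,m/K\}.\qquad∎$$

The construction uses discrete features. With tie-free contexts the dependence on $d$ and $K$ disappears, but a single policy still cannot match the learner.

**Theorem 3 (Tie-Free Contexts).** *For all $d,m\ge1$ and $K\ge2$, we have $\kappa^\circ(d,K,m)=\max\{1,2/m\}$.*

*Proof.* The chord observer gives the upper bound by Theorem 1.

For the lower bound, let the context be $(z,-z)$, with $z$ uniform on the unit hemisphere $\{z_1>0\}$. This distribution is tie-free. Also $\pi_0=\pi_{e_1}$, so every linear policy equals $\pi_u$ for a unit vector $u$.

The function $z\operatorname{sgn}\langle z,u\rangle$ is even in $z$, so its mean is the same on the hemisphere and on the sphere. By rotational symmetry, $\mathbb E\,x_u(X)=b_du$, where $b_d=\mathbb E|z_1|>0$.

Let the learner choose uniformly at random, and take $\theta^*=u^*/\sqrt N$ for a unit vector $u^*$. The law of the log does not depend on $u^*$, and
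$$\sqrt N\,\rho(\tilde\pi)=b_d\Big(1-\Big\langle\sum_jw_ju_j,\,u^*\Big\rangle\Big),\qquad\sqrt N\cdot\frac{R_N}N\longrightarrow b_d\quad\text{in probability}.$$

For any mixture, one of $u^*=\pm e_1$ makes the inner product nonpositive. For $m=1$, some $u^*$ in a fixed finite $\epsilon$-net of the sphere makes it at most $-1+\epsilon$. The pigeonhole argument of Theorem 2 gives the lower bounds $1$ and $2-\epsilon$, respectively. ∎

**The minimax rate.** We now return to one policy and make the dependence on the gap and the confidence explicit. We use the convention $1/0=\infty$.

**Theorem 4 (Minimax Predictive Regret).** *Let $\Delta\in[0,1/4]$ and $\delta\in[6/N,1/4]$. Suppose that $B\ge\sqrt{8(d+1)N\log(2KN^2)}$ and that a $(B,1/N)$-reliable learner exists. Put*
$$M=\min\{K,\ d+1,\ 1/\Delta,\ 1/\delta\},\qquad\psi=\min\{1,\ MB/N\}.$$

*(a) Some 1-observer has $\rho(\tilde\pi)\le C\psi$ with probability at least $1-\delta$, for every $(5B,2/N)$-reliable learner and every instance with gap $\Delta$. Here $C$ is an absolute constant.*

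*(b) There are a $(5B,2/N)$-reliable learner and a context distribution such that every 1-observer has $\rho(\tilde\pi)\ge\psi/16$ with probability greater than $\delta$, for some $\theta^*$ with gap $\Delta$.*

*Proof.* (a) If $B\ge N$, the bound $\rho\le2$ suffices. Otherwise the hypothesis gives $(d+1)\log(2KN^2)\le B/8$. With $T=0$ and failure probability $\delta/3$, it follows that $\Lambda=O(B)$. Outside an event of probability $2\delta/3$, the conclusion of Lemma 3 holds and $\bar R\le5B/N$. We choose the observer according to the term that attains $M$.

If $M=\min\{K,d+1\}$, use the hull version of Algorithm 1 with $m=1$ and $k=M$. Theorem 1 gives $\rho=O(MB/N)$.

If $M=1/\delta$, run the vertex observer with $m=d+1$. Its mixture has predictive regret $O(B/N)$. Output one component, drawn according to the weights. By Markov's inequality, this multiplies the bound by at most $3/\delta$, except with probability $\delta/3$.

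If $M=1/\Delta$, minimize the 0–1 loss. The policy $\pi_{\theta^*}$ disagrees with the learner in at most $R_N/\Delta$ rounds, and hence so does the minimizer $\theta$. Thus $\pi_\theta$ is suboptimal in at most $2R_N/\Delta$ rounds, and $G(v(\theta))\le4\bar R/\Delta$. Apply Lemma 3.

(b) Put
$$n=\Big\lfloor\min\Big\{K,\ d+1,\ \frac1{2\Delta},\ \frac1{2\delta}\Big\}\Big\rfloor,\qquad p=\min\Big\{1,\frac{nB}{2N}\Big\}.$$
Then $n\ge2$ and $n\ge M/4$. With probability $p$ the context is the simplex $(s_1,\dots,s_n)$. Otherwise it has one arm, with feature zero. Use the learner of Lemma 4 for the schedule that cycles through the $n$ arms.

For $b\in[n]$, with indices taken cyclically, let
$$\theta^b=-\tfrac12s_b+\Delta\,s_{b+1}.$$
This vector has norm at most one. By (3), arm $b+1$ is optimal, arm $b$ has regret $\frac12+\Delta$, and every other arm has regret $\Delta$. So the instance has gap $\Delta$, and one cycle costs $\frac12+(n-1)\Delta\le1$.

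The number of simplex contexts is binomial with mean at most $nB/2$. By Chernoff's bound, it exceeds $nB$ with probability at most $e^{-nB/6}\le1/N$. Here we used $n\ge2$ and $B\ge3\log N$. Outside this event, the completed cycles cost at most $B$. By Lemma 4, under each $\theta^b$ the actual log equals the scheduled log except with probability $2/N$.

On the scheduled log, the observer's policy selects some simplex arm $b$ with probability at least $1/n$. Under $\theta^b$, it therefore selects that arm with probability at least
$$1/n-2/N\ge2\delta-\delta/3>\delta.$$
Its predictive regret is then at least $p/2\ge\psi/16$. ∎

**Corollary 1.** *Let the noise be bounded, and take $d\ge3$, $K=d+1$, $\Delta=\delta=1/(d+1)$ and $N\ge(d+1)^3$. For some $B=\tilde\Theta(\sqrt{dN})$, the minimax predictive regret in Theorem 4 is*
$$\tilde\Theta\big(d^{3/2}/\sqrt N\big).$$

*Proof.* Take $B$ to be the larger of the SupLinUCB bound and the threshold in Theorem 4. Then $M=d+1$, and $(d+1)^{3/2}/\sqrt N\le1$. ∎

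**Remark 2.** The rate $\tilde O(\sqrt{d\log K/N})$ of [1] therefore cannot be extended uniformly to low-regret learners by any choice of loss or burn-in. The missing rewards cause this loss: for large $N$, an observer who saw them would identify $b$, and hence $\theta^b$, as the arm with the lowest empirical mean. Our instances depend on $N$ and violate the Massart condition, so they do not contradict the theorems that [1] proves under that condition.

## 7 Conclusion

Low regret alone is enough for reward-free imitation, but reducing a learner to one policy with high confidence has a price. That price is exactly $\min\{K,d+1\}$ in general and $2$ for tie-free contexts. Softmax fitting attains the general ratio, while the 0–1 loss admits no finite ratio. The exact value for mixtures remains open when $3\le K\le d<m(K-1)$ and $m\le d$. We also do not claim that the additive term in Theorem 1 is optimal.

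## Appendix A: Theoretical Details

### A.1 Proof of Lemma 3

We use the Vapnik–Chervonenkis relative deviation inequality [17, Theorem 5.1]. Suppose a class of sets has at most $S$ traces on any $2L$ points, and let $\mathcal D_L$ be the empirical measure of $L$ i.i.d. samples. With probability at least $1-\delta$, every set $E$ in the class satisfies
$$\mathcal D(E)-\mathcal D_L(E)\le2\sqrt{\mathcal D(E)\,\frac{\log(4S/\delta)}L}.$$

Apply this to the sets
$$E_{\theta,y}=\{X:\Delta_X(\pi_\theta(X))>y\},\qquad\theta\in\mathbb R^d,\ y\in[0,2].$$
On $2L$ contexts, the choices of $\pi_\theta$ are determined by the signs of $H\le LK(K-1)$ linear forms $\langle x_a-x_b,\theta\rangle$. These forms have at most
$$\sum_{i=0}^d2^i\binom Hi\le(2H+1)^d\le(2LK^2)^d$$
sign patterns in $\{-,0,+\}^H$. For each pattern, varying $y$ gives at most $2L+1$ traces. Hence $\log(4S/\delta)\le\Lambda$.

Now use $2\sqrt{ab}\le\frac{\epsilon}{1+\epsilon}a+\frac{1+\epsilon}{\epsilon}b$ with $a=\mathcal D(E_{\theta,y})$ and $b=\Lambda/L$. Rearranging and using $(1+\epsilon)^2\le4$ gives
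$$\mathcal D(E_{\theta,y})\le(1+\epsilon)\,\mathcal D_L(E_{\theta,y})+\frac{4\Lambda}{\epsilon L}.$$
The integrals of $\mathcal D(E_{\theta,y})$ and $\mathcal D_L(E_{\theta,y})$ over $y\in[0,2]$ are $\rho(\pi_\theta)$ and $G(v(\theta))$. Integrating the last inequality proves the lemma. ∎
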